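\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}
\usepackage[boxed]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ot}{\tilde{\mathrm{O}}}
\newcommand{\base}{\textsc{Replay-UCB}}
\newcommand{\master}{\textsc{Window-Select}}

\begin{document}
\title{Tallying Bandits with an Unknown Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tallying bandits, in which the mean reward of an arm is an arbitrary function of how often it was played in the last $m$ rounds. The window $m$ models the memory of a user and is rarely known in practice. Malik, Li and Singh (2022) asked for a sharp characterization of the minimax regret when $m$ is unknown. We answer this question up to logarithmic factors for all horizons beyond a polynomial threshold. With $K$ arms, $T$ rounds and only an upper bound $M$ on the window, our algorithm has regret $\Ot(\sqrt{MKT}+M^2K)$ against the best sequence of arms. This matches the best available bound for a known window of length $M$, and is minimax optimal once $T=\Omega(M^3K)$. More generally, for any $B\geq M^2K$ we obtain regret $\Ot(B+mKT/B)$ simultaneously for all $m\leq M$, and show that this tradeoff between short and long windows is tight. The algorithm groups nearby play counts into buckets and explores each bucket for all candidate windows at once. Whenever this exploration is expensive, it also reveals where the window ends.
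\end{abstract}

\section{Introduction}\label{sec:intro}

In the stochastic multi-armed bandit (MAB) problem, an algorithm repeatedly chooses among $K$ arms and learns their payoffs from the rewards it collects. The classical model assumes that these payoffs do not depend on earlier choices. In advertising and recommendation they often do. An ad may need several recent exposures before it has any effect, and may stop working after too many. \citet{at18,at20} model such effects through the number of times an arm was played in a recent window, whose length is given to the algorithm.

The \emph{tallying bandit} of \citet{mls22} is the general model of this kind. The mean reward of an arm is an arbitrary function of its \emph{tally}, the number of its plays in the last $m$ rounds, and regret is measured against the best sequence of arms. When $m$ is known, they prove an upper bound of $\Ot(mK\sqrt T)$ and a lower bound of $\tilde\Omega(\sqrt{mKT})$. An optimistic algorithm of \citet{abgk22} has regret $\Ot(\sqrt{mKT}+m^2K)$. However, a platform seldom knows for exactly how many rounds a user remembers an ad. \citet[Section 4.1]{mls22} note that their method adapts to an unknown $m$ only at a polynomial loss, and pose the sharp minimax rate in this setting as an open question.

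The two obvious approaches do not give that rate. One could estimate $m$ first, but when the payoffs vary slowly with the tally, nearby windows may be indistinguishable within the horizon. The window still matters, because a single profitable pair of an arm and a tally may be hidden under any one of the candidates. One could instead treat the candidates $1,\dots,M$ as unrelated models. This leaves about $M^2K$ means to learn, which leads to a term of order $M\sqrt{KT}$.

We take a different route, which loosely resembles the notion of \emph{bucketing} of \citet{at18}. Their algorithm runs in phases, groups together arms that can be learned in the same window, and explores inside each group, so that the repetitions needed to fill the window are shared. Our algorithm groups tallies. If $m$ is known up to an error $J$, a fixed sequence of arms produces nearly the same tallies under all the candidate windows. We put these tallies in one bucket and repeat the sequence with about $J$ random changes per window. This explores the bucket for every candidate at once. The changes may lose reward, but only if the payoffs vary inside the bucket. In that case the same changes provide evidence about $m$, and we can start a new phase with half the error.

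\subsection{Our Results and Techniques}

We give two algorithms. \base{} assumes that $m$ lies in a known short interval, and \master{} uses it as a subroutine when only $m\leq M$ is known. For a parameter $B\geq M^2K$, the regret of \master{} is $\Ot(B+mKT/B)$ (Theorem~\ref{thm:main}). The second term is necessary whenever it dominates (Theorem~\ref{thm:lower}). In particular, the minimax regret with an unknown window is $\tilde\Theta(\sqrt{MKT})$ for $T=\Omega(M^3K)$. We assume no monotonicity or smoothness of the payoffs. Table~\ref{tab:results} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|}
\hline
Algorithm & Information & Regret\\
\hline
Lower bound \citep{mls22} & $m$ & $\tilde\Omega(\sqrt{mKT})$\\
SE-TB \citep{mls22} & $m$ & $\Ot(mK\sqrt T)$\\
\textsc{Carmab} \citep{abgk22} & $m$ & $\Ot(\sqrt{mKT}+m^2K)$\\
\master{} (Corollary~\ref{cor:minimax}) & $m\leq M$ & $\Ot(\sqrt{MKT}+M^2K)$\\
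\master{}, any $B\geq M^2K$ & $m\leq M$ & $\Ot(B+mKT/B)$\\
\hline
\end{tabular}
\caption{Regret bounds. The bound for \textsc{Carmab} is stated by its authors for payoffs that do not increase with the tally.}
\label{tab:results}
\end{table}

The analysis centers on one quantity, the total oscillation of the true payoffs over the buckets that the algorithm visits. A sequential test bounds this quantity for as long as a phase lasts (Lemma~\ref{lem:osc}). In turn, it bounds the reward lost to exploration (Lemma~\ref{lem:cost}). For the latter step, the changes are designed to preserve the expected number of plays of every arm, so that differences between arms cancel.

Our results are statistical. As in the earlier algorithms in Table~\ref{tab:results}, planning takes exponential time. We have not optimized logarithmic factors, and we do not determine whether the additive term $M^2K$ is necessary.

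\subsection{Related work}

Regret against sequences of arms is the strongest form of the policy regret of \citet{adt12}. The closest result for an unknown window is due to \citet{mils23}. They obtain regret $\Ot(\sqrt{KT}+MK)$, even for weighted tallies, under the assumption that repeating a single arm eventually gives the best possible payoff. That assumption makes it unnecessary to learn $m$. They also show that sublinear regret is impossible without some upper bound $M$. In a different, parametric model of memory, \citet{clc23} handle an unknown window by combining one algorithm per candidate, and \citet{ann26} improve the regret for a known window to order $\sqrt T$.

Several of our components have precedents. Optimistic planning in episodes that end when a count doubles comes from \citet{joa10} and \citet{abgk22}. For a known window, \base{} is essentially the algorithm of the latter paper. Our test multiplies e-values for symmetry \citep{vw24} and relies on the known law of a randomized input, as in \citet{ghl23}. The monitoring in \master{} follows the principle of eliminating an algorithm that violates its regret bound \citep{pdgb20}. Tradeoffs of the form in Theorem~\ref{thm:lower} appear in \citet{lat15} and \citet{zn21}, and our proof applies Lattimore's argument to a hidden pair of an arm and a tally. The main new ingredient is the exploration scheme of Section~\ref{sec:base}, which handles polynomially many candidate windows at a polylogarithmic cost.

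\section{Problem Definition}\label{sec:problem}

There are $K\geq2$ arms, and $a_t$ is the arm played in round $t$. For an integer $\mu\geq1$, the \emph{$\mu$-tally} of this play is
\[
y_t^\mu=\big|\{s:\ t-\mu<s\leq t,\ a_s=a_t\}\big|.
\]
An instance consists of a window $m\leq M$ and distributions $\nu_{x,y}$ on $[0,1]$ with means $h_x(y)$, one for each arm $x$ and each $y\in\{1,\dots,m\}$. Given the past, the reward $r_t$ is a fresh draw from $\nu_{a_t,y_t^m}$. We write $h_t=h_{a_t}(y_t^m)$ for its mean. The algorithm knows $K$, $M$ and $T$, and its regret is
\begin{equation}
R_T=\max_{a_1,\dots,a_T}\sum_{t=1}^T h_{a_t}(y_t^m)-\E\Big[\sum_{t=1}^T h_t\Big].
\end{equation}
The models of \citet{at18,at20} are special cases, when a reward that is not accrued counts as zero.

For a window $\mu$ and mean rewards $f_x(y)\in[0,1]$, let $G(\mu,f)$ be the largest average reward of a two-sided periodic sequence of arms. The maximum is attained, because it is the value of a maximum mean cycle in the finite graph of recent histories. Let $G^*=G(m,h)$.

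\begin{lemma}\label{lem:gain}
Under $(\mu,f)$, any $s$ consecutive rounds of any sequence have total mean reward at most $sG(\mu,f)+\mu$. In an optimal periodic sequence, they have total mean reward at least $sG(\mu,f)-\mu$.
\end{lemma}
\begin{proof}
Repeating the $s$ plays periodically changes the tallies of at most the first $\mu$ of them. This gives the first claim. For the second, extend the $s$ rounds to a whole number of periods and apply the first claim to the added rounds.
\end{proof}

We call $\sum_t(G^*-h_t)$ the \emph{shortfall} of a set of rounds. By Lemma~\ref{lem:gain}, $R_T$ is at most the expected shortfall of all rounds plus $m$. Also, the shortfall of an initial part of an interval of rounds is at most that of the whole interval plus $m$.

Let $L=\lceil c_0\ln T\rceil$ for a large absolute constant $c_0$. The symbols $\lesssim$, $\gtrsim$ and $\Ot$ hide absolute constants and fixed powers of $L$. An event holds \emph{with high probability} if its failure probability is at most $e^{-L}$ times a fixed polynomial in $T$ and $L$. In the upper bounds we assume $M^2K\leq T$, since they are trivial otherwise. We use the Azuma--Hoeffding inequality and Ville's inequality. The latter says that a nonnegative supermartingale started at $1$ ever reaches $e^L$ with probability at most $e^{-L}$. Intervals of rounds, tallies and windows consist of integers.

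\section{Tallying with an Approximately Known Window}\label{sec:base}

Call an interval $I=[b,b+J]\subseteq[1,M]$ \emph{admissible} if $J$ is zero or a power of two, and $100LJ\leq b$. In this section we are given an admissible interval containing $m$. \base{} (Algorithm~\ref{alg:base}) works in phases and halves the interval between them. Each phase consists of episodes. In an episode, the algorithm plays an optimistic sequence once and then replays it with random edits.\\

\noindent\textbf{Notation}: Below, $I=[b,b+J]$ is the interval of the current phase. Fix $\mu\in I$, an arm $x$ and $y\in[1,\mu]$, and suppose that $N$ earlier rounds of the phase had arm $x$ and $\mu$-tally $y$. Let
\[
C^\mu(x,y)=[\underline h^\mu_x(y),\overline h^\mu_x(y)]
\]
be the set of points of $[0,1]$ within $\sqrt{L/N}$ of the average reward of these rounds. If $N=0$, it is $[0,1]$. These confidence intervals are updated only at the start of an episode.

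Each episode selects a two-sided periodic sequence $a$ and cuts it into \emph{blocks} of length $b$, indexed by the integers. For a play in block $\beta$, every candidate window lies in blocks $\beta-2,\beta-1,\beta$. Let $\rho=4L+2$. The \emph{word} of the episode consists of blocks $1-\rho,\dots,\ell+\rho$, where $\ell$ is set by a stopping rule. Blocks $1,\dots,\ell$ form the \emph{core}, and the others form the \emph{margin}. Unless stated otherwise, $a_t$ and $y_t^\mu$ refer to the unedited periodic sequence.\\

\noindent\textbf{Buckets}: Suppose $J\geq1$. For an interval $S$ of blocks, define
\[
z(S)=\min_v\big|\{s\in S:a_s\neq v\}\big|,\qquad W(S)=\min\big\{J,\,2^{\lceil\log_2z(S)\rceil}\big\},
\]
with $W(S)=0$ if $z(S)=0$. Both quantities are monotone under inclusion, and $W(S)\leq2z(S)$. If $W(S)<J$, then one arm occupies all but at most $W(S)$ positions of $S$. We call that arm \emph{dominant}.

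There are $L$ \emph{levels}. For a level $i\in\{1,\dots,L\}$, let $S_i(\beta)$ maximize $z$ among the intervals of $4i$ blocks that contain blocks $\beta-2,\beta-1,\beta$. For $t$ in block $\beta$, let $W_i(t)=W(S_i(\beta))$. Write $S^+$ for $S$ extended by two blocks on each side. If $S=S_i(\beta)$ and $i<L$, then $S^+$ has $4(i+1)$ blocks, and therefore
\begin{equation}\label{eq:nest}
W_{i+1}(t)\geq W(S^+)\geq W(S)\quad\text{for all $t$ in $S$ or in the two blocks after $S$.}
\end{equation}

Consider a play $t$ in block $\beta$, and put $x=a_t$ and $W=W_i(t)$. For $\mu\in I$, define
\[
\Gamma(\mu)=\begin{cases}
(jJ,(j+2)J],\ \text{where } j=\lceil y_t^b/J\rceil-1, & \text{if } W=J,\\
[1,W] & \text{if $W<J$ and $x$ is not dominant in $S_i(\beta)$},\\
[\mu-W,\mu] & \text{if $W<J$ and $x$ is dominant in $S_i(\beta)$}.
\end{cases}
\]
The level-$i$ \emph{bucket} of the play is $\theta=(i,x,W,\Gamma)$. Its \emph{range} $Y_\theta(\mu)$ is the set of points of $[1,\mu]$ within distance $25iW$ of $\Gamma(\mu)$. In each case $\Gamma(\mu)$ contains $y_t^\mu$ and has diameter at most $2W$. Hence, for $y\in[1,\mu]$,
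\begin{equation}\label{eq:range}
|y-y_t^\mu|\leq25iW\ \Longrightarrow\ y\in Y_\theta(\mu)\ \Longrightarrow\ |y-y_t^\mu|\leq(25i+2)W.
\end{equation}
If $J=0$, there is only level $1$, and the bucket of a play is $(a_t,y_t^b)$, with range $\{y_t^b\}$. In all cases, $N_\theta$ is the number of core plays with bucket $\theta$ in the earlier episodes of the phase. Each position of a core is counted once, however often it is replayed.\\

\noindent\textbf{Edits}: Fix a core block $\beta$ and a level $i$. Put
\[
S=S_i(\beta),\qquad W=W(S),\qquad U=(25i+8)W,\qquad D=(25i+14)W.
\]
If $W=0$, the level-$i$ edit does nothing. Otherwise it is one of three operations. The first two select a target arm $x$ and then a \emph{filler}, which is the arm at a uniformly random position of $S$ not holding $x$. To \emph{add} $x$ is to write it over another arm. To \emph{remove} $x$ is to write the filler over it.

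\emph{Shift.} Let $x$ be the arm at a uniformly random position of $S$. Choose uniformly a number $u\in[0,U]$, a direction (add or remove), and a side (block $\beta$, or the two blocks before it). Add or remove $x$ at the $u$ eligible positions of that side nearest to the start of block $\beta$. Do nothing if there are fewer than $u$ such positions.

\emph{Probe.} Choose $t$ uniformly in block $\beta$ and let $x=a_t$. Put $\gamma=\max\{1,J/16\}$ and $g=\min\{W,\gamma\}$, so that $W\leq16g$. Describe a position $s\leq t$ by its lag $t-s$. The lags
\[
[0,g),\qquad[g,b-2J),\qquad[b-2J,b+2J)
\]
form the \emph{front}, the \emph{middle} and the \emph{back}. Choose independently and uniformly a power of two $k\leq g$, a multiple $q$ of $\gamma$ in $(b-\gamma,b+J]$, and a sign $\xi\in\{-1,+1\}$. The back contains the \emph{inner} lags $[q-k,q)$ and the \emph{outer} lags $[q+2\gamma-2,q+2\gamma-2+k)$. Fill the front with $x$, and continue in one of two modes.
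\begin{itemize}
\item \emph{Low mode.} Remove every $x$ from the back. Then write $x$ on the inner lags if $\xi=+1$, and on the outer lags otherwise. Change the number of plays of $x$ in the middle to a uniformly chosen feasible multiple of $g$ within $U$ of its present value.
\item \emph{High mode.} Fill the back with $x$. Then write the filler on the outer lags if $\xi=+1$, and on the inner lags otherwise. Change the number of plays of $x$ in the middle to a uniformly chosen feasible integer within $U$ of its present value.
\end{itemize}
The middle is changed independently of $\xi$, with as few additions or removals as possible. If $W=J$, the mode is chosen uniformly. If $W<J$, it is high exactly when $x$ is dominant. We say that the probe \emph{aims at} $\mu$ if $\mu-\gamma<q\leq\mu$.

\emph{Correction.} A \emph{raw edit} is a shift or a probe, each with probability $1/2$. Let $c_v$ be the number of plays of arm $v$ in $S$, and let $d_v=d_v^+-d_v^-$ be its expected change under a raw edit, split into positive and negative parts. Put $A=3D/W$. A correction chooses a random set of at most $D$ positions of $S$ that includes each play of $v$ with probability $d_v^+/(Ac_v)$. It overwrites each chosen position by an arm drawn with probabilities proportional to $(d_v^-)_v$.

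The \emph{level-$i$ edit} is a raw edit with probability $1/(1+A)$ and a correction otherwise. To \emph{edit block $\beta$}, we apply the level-$i$ edit with probability $2^{-i}$ for $i=1,\dots,L$, and do nothing with the remaining probability. This affects only plays and tallies in blocks $\beta-\rho,\dots,\beta+\rho$. The edit is drawn when the replay reaches block $\beta-\rho$.\\

\noindent\textbf{The Window Test}: Each $\mu\in I$ has a score $E^\mu$, which equals $1$ at the start of a phase. Consider a probe that aims at $\mu$. For each front play $\tau$, let $y_\tau^+$ and $y_\tau^-$ be the $\mu$-tallies that it would have for $\xi=+1$ and $\xi=-1$. If $C^\mu(x,y_\tau^+)$ and $C^\mu(x,y_\tau^-)$ are disjoint, let $\kappa_\tau$ be the midpoint of the gap between them. Let $s_\tau$ be the length of the gap, with a positive sign if the first interval is the higher one and a negative sign otherwise. If the intervals intersect, let $s_\tau=\kappa_\tau=0$. We update
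\begin{equation}\label{eq:score}
E^\mu\leftarrow E^\mu\big(1+\tanh(\xi Z)\big),\qquad Z=\sum_\tau s_\tau(r_\tau-\kappa_\tau).
\end{equation}
A large score is evidence that moving plays across lag $\mu$ affects the reward, and hence that the window ends near $\mu$.\\

\begin{algorithm}[t]
\SetAlgoLined
\textbf{Input:} An admissible interval $I=[b,b+J]$ and a horizon $n\leq T$. The algorithm stops after $n$ rounds.\\
\textbf{Start of a phase:} Make every $\mu\in I$ active, and reset all statistics.\\
\For{each episode}{
\emph{Plan:}\\
Choose an active $\hat\mu$ maximizing $G(\hat\mu,\overline h^{\hat\mu})$ and a periodic sequence $a$ attaining this value. If no window is active, play arbitrarily until the end.\\
\emph{First Pass:}\\
Play $a$ from block $1-\rho$. Stop after the first core block $\ell$ at which one of the following holds:\\
\quad(a) some bucket $\theta$ has at least $\max\{1,N_\theta\}$ plays in the current core;\\
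\quad(b) the sum of $\underline h^{\hat\mu}_{a_t}(y_t^{\hat\mu})-r_t$, over the $n_{\hat\mu}$ first-pass core rounds of this phase that were planned with $\hat\mu$, exceeds $\sqrt{Ln_{\hat\mu}}$;\\
\quad(c) $\ell b\geq n$.\\
If (b) holds, deactivate $\hat\mu$.\\
\If{$J\geq1$}{
\emph{Replays:}\\
For $r=0,\dots,2\rho$, play the word again with fresh edits of the core blocks $\beta\equiv r\pmod{2\rho+1}$, and update the scores by (\ref{eq:score}).\\
\emph{Window Elimination:}\\
If some $E^\mu\geq e^L$, start a new phase on a subinterval of $I$ of diameter $\lfloor J/2\rfloor$ that contains all $\mu'\in I$ with $|\mu'-\mu|\leq J/4$.
}
}
\caption{\base}\label{alg:base}
\end{algorithm}

\noindent\textbf{Gains from Bucketing}: Call a bucket \emph{interior} if $W=J\geq1$, $jJ\geq2U$ and $(j+2)J\leq b-2U$. Give an interior bucket the weight $\omega_\theta=b/j$, and give every other bucket the weight $b$. If $J=0$, give each bucket the weight $1$ instead. We will show that about $2^i\omega_\theta$ plays in a level-$i$ bucket yield one sample of every tally in its range, under every candidate window. For $J\geq1$, each arm and level has $\mathrm{O}(L)$ buckets that are not interior, and the interior weights form a harmonic sum. Thus, in all cases,
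\begin{equation}\label{eq:weights}
\#\{\text{buckets}\}\leq\sum_\theta\omega_\theta\lesssim bK.
\end{equation}
The number of candidate windows does not appear in this bound.

\subsection{Analysis}

\begin{theorem}\label{thm:base}
Start \base{} after an arbitrary history, with a horizon $n\leq T$ and an admissible interval containing $m$. With high probability, for every $s\leq n$, the shortfall of its first $s$ rounds is $\Ot(\sqrt{mKn}+m^2K)$.
\end{theorem}

We prove six lemmas and then the theorem. For the analysis, we let the algorithm finish the episode in progress at round $n$. We fix one phase, condition on its past, and assume that its interval contains $m$. Put
\[
\Lambda=\sqrt{bKn}+b^2K.
\]
The phase has $n'\leq2n+b$ core plays. Each bucket triggers rule (a) $\mathrm{O}(L)$ times, each window triggers rule (b) at most once, and rule (c) applies at most once. By (\ref{eq:weights}), the phase therefore has $\Ot(bK)$ episodes and $\Ot(b^2K)$ margin plays.

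The first two lemmas describe a single edit with $W\geq1$. We say that $v$ is \emph{written} or \emph{erased} at a position if the edit changes the arm there to $v$ or from $v$, respectively.

\begin{lemma}\label{lem:edit}
The level-$i$ edit is well defined and changes at most $D$ positions, all in $S$. For every arm $v$, the expected number of writes equals the expected number of erasures, and both are at most $c_v$.
\end{lemma}
\begin{proof}
A shift changes at most $U$ positions. A probe changes at most $W$ positions in the front and at most $U$ in the middle. Clearing or filling the back takes at most $4W$ changes. Indeed, the back has length $4J$, and if $W<J$, the choice of mode ensures that only plays of non-dominant arms are changed. The inner or outer lags account for at most $W$ more changes. The total is at most $U+6W=D$.

A raw edit writes only its target and its filler. Arm $v$ is the target with probability at most $c_v/b\leq c_v/W$, and the filler with probability at most $c_v/z(S)\leq2c_v/W$. Hence $d_v^+\leq Ac_v$, so the inclusion probabilities of the correction lie in $[0,1]$. Their sum is $\sum_vd_v^+/A\leq D$. Every such vector is a convex combination of indicators of sets of size at most $D$, so the correction exists.

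Since $\sum_vd_v=0$, the correction changes the count of $v$ by $-d_v/A$ in expectation. The expected change under the level-$i$ edit is thus zero. Finally, $v$ can be erased at most $c_v$ times.
\end{proof}

\begin{lemma}\label{lem:probe}
Consider a level-$i$ probe at a given play $t$ with bucket $\theta$, and let $\mu\in I$.
\begin{enumerate}
\item[(i)] If the probe aims at $\mu$, and $\mu'\in I$ satisfies $|\mu'-\mu|>J/4$, then the $\mu'$-tallies of the front plays do not depend on $\xi$.
\item[(ii)] Let $k\leq g$ be a power of two, and let $y,y+k\in Y_\theta(\mu)$. There is a $p\in\{1,g\}$ such that, with probability $\gtrsim1/p$, the probe aims at $\mu$ and at least $p$ front plays have $(y_\tau^-,y_\tau^+)=(y,y+k)$. This event does not depend on $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $\mu$-window of the front play at lag $e<g\leq\gamma$ consists of the lags $[e,e+\mu-1]$. It contains the middle and ends in the back. If the probe aims at $\mu$, then the inner lags lie in $[\mu-2\gamma+1,\mu-1]$ and the outer lags lie in $[\mu+\gamma-1,\mu+3\gamma-3]$. So this window contains all the inner lags and none of the outer lags.

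If $|\mu'-\mu|>J/4$, then $|\mu'-\mu|\geq3\gamma-2$. The $\mu'$-window then contains both sets of lags when $\mu'>\mu$, and neither when $\mu'<\mu$. This proves (i).

For (ii), there are at most $17$ choices of $q$ and $\mathrm{O}(L)$ choices of $k$, so the required values are drawn with probability $\gtrsim1$. We distinguish two cases.

\textbf{Case (a)} \textit{$y\leq b/2$.} The low mode is available. Otherwise $W<J$ and $x$ is dominant, which would give $y\geq b-26LJ>b/2$. Suppose that the middle ends up with $c'$ plays of $x$. Then the front tallies are $c'+1,\dots,c'+g$ for $\xi=-1$, and each is larger by $k$ for $\xi=+1$. We need $c'=g\lfloor(y-1)/g\rfloor$, which is feasible because the middle has length at least $b-3J$. The original count $c$ satisfies $0\leq y_t^\mu-c\leq5W$. By (\ref{eq:range}),
\[
|c'-c|\leq g+(25i+2)W+5W\leq U.
\]
So $c'$ is one of at most $2U/g+1=\mathrm{O}(L)$ equally likely values, and we take $p=1$.

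\textbf{Case (b)} \textit{$y>b/2$.} The high mode is available. Otherwise $W<J$ and $x$ is not dominant, which would give $y\leq26LJ<b/2$. Suppose that the middle ends up with $d'$ plays of arms other than $x$. Then every front tally is $\mu-d'$ for $\xi=+1$, and $\mu-d'-k$ for $\xi=-1$. We need $d'=\mu-y-k\in[0,b/2+J]$, which is feasible. The original count $d$ satisfies $0\leq\mu-y_t^\mu-d\leq5W$, so $|d'-d|\leq U$ by (\ref{eq:range}). There are at most $2U+1=\mathrm{O}(Lg)$ equally likely values, and we take $p=g$.
\end{proof}

Next we show that the true window is never discarded.

\begin{lemma}\label{lem:valid}
With high probability, $h_x(y)\in C^m(x,y)$ for all $x$ and $y$ throughout the phase, $m$ is never deactivated, and the interval of the next phase contains $m$.
\end{lemma}
\begin{proof}
The first claim follows from Hoeffding's inequality and a union bound over $x$, $y$ and the sample size. When it holds, the sum in rule (b) for $\hat\mu=m$ is at most the corresponding sum of $h_t-r_t$. The Azuma--Hoeffding inequality and a union bound over the number of terms give the second claim.

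Now let $|\mu-m|>J/4$ and consider a probe that aims at $\mu$. Condition on the history before the edit and on all its random choices except $\xi$. This fixes every $s_\tau$ and $\kappa_\tau$. By Lemma~\ref{lem:probe}(i), the joint law of the front rewards does not depend on $\xi$. Hence $Z$ is independent of $\xi$, and $\tanh(\xi Z)$ has mean zero. So $E^\mu$ is a nonnegative martingale. By Ville's inequality and a union bound, with high probability no such score reaches $e^L$. This gives the third claim.
\end{proof}

For a core play $t$ with level-$i$ bucket $\theta$, let $w_i(t)$ be the largest length of $C^\mu(a_t,y)$ during its episode, over all $\mu\in I$ and $y\in Y_\theta(\mu)$. The next lemma shows that one set of replays explores for all candidates.

\begin{lemma}\label{lem:width}
With high probability, $\sum_tw_i(t)\lesssim2^i\Lambda$ for every level $i$, where the sum is over the core plays of the phase.
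\end{lemma}
\begin{proof}
Fix a level-$i$ bucket $\theta$ of arm $x$, a window $\mu\in I$ and a tally $y\in Y_\theta(\mu)$. We claim that, with high probability, at the start of every episode the sample size $N$ of $C^\mu(x,y)$ satisfies
\begin{equation}\label{eq:cover}
N\geq\frac{N_\theta}{2^i\omega_\theta P}-bL,
\end{equation}
where $P=\Ot(1)$ is fixed. If $J=0$ or $W=0$, each play in the bucket already gives such a sample in the first pass.

Otherwise, let $X_\beta\in[0,b]$ be the number of plays of block $\beta$ with arm $x$ and $\mu$-tally $y$, in the replay that edits $\beta$. Let $n_\beta$ be the number of plays of that block with bucket $\theta$. A level-$i$ shift and a level-$i$ probe each occur with probability $\gtrsim2^{-i}$. We show that
\begin{equation}\label{eq:rate}
\E[X_\beta\mid\text{past}]\gtrsim2^{-i}n_\beta/\omega_\theta.
\end{equation}

\textbf{Case (a)} \textit{The bucket is interior.} Fix one of the $n_\beta$ plays, say $t$. A shift targets $x$ with probability $c_x/|S|\geq jJ/(4Lb)$. Apart from $t$ itself, the $\mu$-window of $t$ contains at least $2U$ plays of $x$ and at least $2U$ other plays. So for either direction, one side has at least $U$ eligible positions that precede $t$ and lie in its window. These are the eligible positions of that side nearest to the start of the block. Since $|y-y_t^\mu|\leq U$, one of the $4(U+1)$ choices leaves arm $x$ at $t$ and changes its tally to $y$. Thus a shift does this with probability $\gtrsim j/b=1/\omega_\theta$. Summing over $t$ gives (\ref{eq:rate}).

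\textbf{Case (b)} \textit{The bucket is not interior.} A probe is located at one of the $n_\beta$ plays with probability $n_\beta/b=n_\beta/\omega_\theta$. The range contains $y-1$ or $y+1$. By Lemma~\ref{lem:probe}(ii) with $k=1$, such a probe produces $\gtrsim1$ samples of tally $y$ in expectation. Some front plays may fall in block $\beta-1$. In this case we therefore let $X_\beta$ count the front plays with $\mu$-tally $y$ instead, with $X_\beta=0$ if there is no probe. It still lies in $[0,b]$, and (\ref{eq:rate}) holds.

In either case, different $X_\beta$ count different rounds. For $X\in[0,b]$, convexity gives $\E e^{-X/b}\leq e^{-\E X/(2b)}$. By Ville's inequality, with high probability
\[
\sum_\beta X_\beta\geq\frac12\sum_\beta\E[X_\beta\mid\text{past}]-bL
\]
at all times. This proves (\ref{eq:cover}), and we take a union bound over $\theta$, $\mu$ and $y$.

Let $N_0=2^{i+1}\omega_\theta PbL$. By rule (a), an episode has at most $N_\theta+b$ core plays in bucket $\theta$. The episodes that start with $N_\theta<N_0$ therefore contain at most $2N_0+b$ such plays in total, and each has $w_i(t)\leq1$. In every later episode, $w_i(t)\lesssim\sqrt{2^i\omega_\theta/N_\theta}$ by (\ref{eq:cover}), and $N_\theta$ at most triples. So the bucket contributes
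\[
\lesssim2^i\omega_\theta b+\sqrt{2^i\omega_\theta N_\theta^{\mathrm{end}}},
\]
where $N_\theta^{\mathrm{end}}$ is its final count. The final counts at level $i$ sum to $n'$. The lemma follows from the Cauchy--Schwarz inequality and (\ref{eq:weights}).
\end{proof}

For a set $Y$ of tallies, let $\osc_v(Y)=\max_{y\in Y}h_v(y)-\min_{y\in Y}h_v(y)$. For a core play $t$ with level-$i$ bucket $\theta$, define
\[
\Delta_i(t)=\osc_{a_t}\big(Y_\theta(m)\big).
\]
For a margin play, set $\Delta_i(t)=1$. The next lemma says that a phase cannot accumulate much oscillation without ending.

\begin{lemma}\label{lem:osc}
Let $J\geq1$. With high probability, $\sum_t\Delta_i(t)\lesssim2^i\Lambda$ for every level $i$, where the sum is over the words of the phase.
\end{lemma}
\begin{proof}
Consider an episode in which the intervals $C^m$ contain the true means, and a probe that aims at $m$. Put $V=\sum_\tau s_\tau^2$. Given the edit, including $\xi$, the front rewards are independent, and $\xi s_\tau(\E r_\tau-\kappa_\tau)\geq s_\tau^2/2$. Hoeffding's lemma gives $\E e^{-2\xi Z}\leq e^{-V+V/2}$. Therefore
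\[
\E\Big[\frac1{1+\tanh(\xi Z)}\Big]=\frac{1+\E e^{-2\xi Z}}2\leq\frac{1+e^{-V/2}}2\leq1-\frac{\min\{V,1\}}6.
\]
Set $V=0$ for all other edits. Let $\phi_\beta$ be the expectation of $\min\{V,1\}$ given the history before the edit of block $\beta$. Then $\exp(\sum_\beta\phi_\beta/6)/E^m$ is a nonnegative supermartingale, when stopped at the first episode with an invalid interval. At the start of the last episode of the phase, $E^m<e^L$. By Ville's inequality and Lemma~\ref{lem:valid}, with high probability
\begin{equation}\label{eq:info}
{\sum_\beta}'\phi_\beta\leq12L,
\end{equation}
where a prime restricts a sum to the cores of all episodes but the last.

Fix a level $i$ and a core play $t$ with bucket $\theta$. Let $\sigma_t$ be the largest distance between $C^m(a_t,y)$ and $C^m(a_t,y+k)$, over powers of two $k\leq g$ and pairs $y,y+k\in Y_\theta(m)$. If $W_i(t)=0$, set $\sigma_t=0$. A level-$i$ probe at $t$ has probability $\gtrsim2^{-i}/b$. For $p\leq b$ we have $p^{-1}\min\{p\sigma_t^2,1\}\geq\min\{\sigma_t^2,1/b\}$. So Lemma~\ref{lem:probe}(ii) gives
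\[
\phi_\beta\gtrsim\frac{2^{-i}}b\sum_{t\text{ in block }\beta}\min\{\sigma_t^2,1/b\}.
\]
By (\ref{eq:info}), $\sum_t'\min\{\sigma_t^2,1/b\}\lesssim2^ib$. At most $\Ot(2^ib^2)$ of these plays have $\sigma_t^2>1/b$, and $\sigma_t\leq1$ always. Applying the Cauchy--Schwarz inequality to the other plays, we obtain
\[
{\sum_t}'\sigma_t\lesssim2^ib^2+\sqrt{2^ibn'}\lesssim2^i\Lambda.
\]

If $W_i(t)=0$, then $\Delta_i(t)=0$. Otherwise $Y_\theta(m)$ is an interval of length $\mathrm{O}(Lg)$. Any two of its points are then joined inside it by $\mathrm{O}(L)$ steps whose sizes are powers of two not exceeding $g$. Each step changes $h_{a_t}$ by at most $\sigma_t+2w_i(t)$. Thus $\Delta_i(t)\lesssim\sigma_t+w_i(t)$, and Lemma~\ref{lem:width} gives $\sum_t'\Delta_i(t)\lesssim2^i\Lambda$.

It remains to add the last episode and the margins. For a core play, $\Delta_i(t)$ depends only on the bucket. Before its final block, the last core has at most $N_\theta$ plays in each bucket $\theta$, by rule (a). So this core contributes at most $\sum_t'\Delta_i(t)+b$. The margins contribute $\Ot(b^2K)$.
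\end{proof}

The \emph{cost} of an edit is the total mean reward of the word without the edit, minus the total with it. Edits in the same replay affect disjoint sets of plays, so their costs add. We charge the cost at level $i$ to the oscillation at level $i+1$.

\begin{lemma}\label{lem:cost}
With high probability, the total cost of the edits in the phase is $\Ot(\Lambda)$.
\end{lemma}
\begin{proof}
Fix a word and a level $i<L$. We first prove the deterministic bound
\begin{equation}\label{eq:cost}
\sum_{\text{core blocks }\beta}\E[\text{cost of the level-$i$ edit of }\beta]\lesssim\sum_{t\text{ in the word}}\Delta_{i+1}(t).
\end{equation}
Fix $\beta$ with $S=S_i(\beta)$ and $W=W(S)\geq1$, and put $W^+=W(S^+)$. Only plays in $S$ or in the next two blocks are affected. Each play is in this position for $\mathrm{O}(L)$ blocks $\beta$, so we may charge $\Ot(\Delta_{i+1}(t))$ to every such play $t$.

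If the arm at $t$ is unchanged, its tally moves by at most $D$. By (\ref{eq:nest}) and (\ref{eq:range}), its mean reward moves by at most $\Delta_{i+1}(t)$.

Now consider the changed positions. By Lemma~\ref{lem:edit}, only arms with $c_v\geq1$ are written or erased. For such an arm, let $n_v(s)$ be its number of plays in $(s-m,s]$ in the unedited word. Let $\alpha_v$ and $\alpha_v'$ be the minimum and the maximum of $n_v(s)$ over $s\in S$. Every erased or written play of $v$ has its tally in
\[
H_v=[\alpha_v-D,\alpha_v'+D]\cap[1,m].
\]
The expected numbers of erasures and writes of $v$ are equal, and are at most $\min\{c_v,D\}$. So these plays contribute at most
\begin{equation}\label{eq:direct}
\min\{c_v,D\}\,\osc_v(H_v)
\end{equation}
to the expected cost. We bound this term in two cases.

\textbf{Case (a)} \textit{$\alpha_v'-\alpha_v\leq8W^+$.} Let $t$ be any of the $c_v$ plays of $v$ in $S$. Every point of $H_v$ is within $(25i+22)W^+$ of $y_t^m$. By (\ref{eq:nest}) and (\ref{eq:range}), $\osc_v(H_v)\leq\Delta_{i+1}(t)$. So (\ref{eq:direct}) is at most the sum of $\Delta_{i+1}(t)$ over these plays.

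\textbf{Case (b)} \textit{$\alpha_v'-\alpha_v>8W^+$.} Here $W^+=J$. Otherwise all but $W^+$ plays of $S^+$ would be of one arm, and we would have $\alpha_v'-\alpha_v\leq W^+$. Say that $(\beta,v)$ \emph{uses} the strip $Q=(jJ,(j+1)J]$, for an integer $j$, if
\[
\alpha_v+J\leq jJ\qquad\text{and}\qquad(j+1)J\leq\alpha_v'-J.
\]
Let $Q^*$ be the set of points of $[1,m]$ within $(25i+16)J$ of $Q$. Every point of $[\alpha_v,\alpha_v']$ is within $2J$ of a used strip. So the corresponding sets $Q^*$ cover $H_v$, and consecutive ones intersect. Hence (\ref{eq:direct}) is
\[
\lesssim J\sum_{Q\text{ used}}\osc_v(Q^*).
\]

We sum this over $\beta$, for a fixed arm $v$ and a fixed strip $Q$ that is used at least once. Then $Q\subseteq(J,m-J]$. A core play $t$ of $v$ with $y_t^m\in Q$ has at least $J$ plays of $v$ and at least $J$ other plays in its window. Thus $W_{i+1}(t)=J$, and (\ref{eq:range}) gives
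\begin{equation}\label{eq:strip}
\osc_v(Q^*)\leq\Delta_{i+1}(t).
\end{equation}
This inequality also holds for every margin play.

Follow $n_v(s)$ along the word, counting only plays inside the word, so that it starts from zero. Mark the first time it is at least $(j+1)J$, the next time it is at most $jJ$, the next time it is at least $(j+1)J$, and so on. If $(\beta,v)$ uses $Q$, then $S_i(\beta)$ contains a mark. Each mark lies in $\mathrm{O}(L)$ of the sets $S_i(\beta)$. At least half of the marks end an upward crossing of $Q$. The count rises by at most one per round, and a rise to $y$ is a play of $v$ with tally $y$. So each upward crossing contains at least $J$ plays of $v$ with tally in $Q$, and different crossings contain different plays. With (\ref{eq:strip}), this gives
\[
\sum_{\beta:\,(\beta,v)\text{ uses }Q}J\osc_v(Q^*)\lesssim\sum_{t:\ a_t=v,\ n_v(t)\in Q}\Delta_{i+1}(t).
\]
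Each play occurs on the right for at most one pair $(v,Q)$. This completes the proof of (\ref{eq:cost}).

Level $i$ is drawn with probability $2^{-i}$, and the cost of any edit is at most $(4L+2)b$ in absolute value. We use the latter bound for level $L$. By (\ref{eq:cost}) and Lemma~\ref{lem:osc}, the conditional expected costs of the $n'/b$ edits of the phase sum to
\[
\lesssim\sum_{i<L}2^{-i}\,2^{i+1}\Lambda+2^{-L}(4L+2)n'\lesssim\Lambda.
\]
By the Azuma--Hoeffding inequality and a union bound over the number of edits, with high probability the realized total exceeds this sum by at most $\Ot(\sqrt{bn'})=\Ot(\Lambda)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:base}:}
We first bound the shortfall $F$ of the first-pass core rounds of the phase. By Lemma~\ref{lem:valid}, in every episode
\[
G^*\leq G(m,\overline h^m)\leq G(\hat\mu,\overline h^{\hat\mu}).
\]
Write $\underline h_t$ and $\overline h_t$ for the endpoints of $C^{\hat\mu}(a_t,y_t^{\hat\mu})$. Applying Lemma~\ref{lem:gain} to each core gives
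\[
F\leq2b\cdot\#\{\text{episodes}\}+\sum_t(\overline h_t-\underline h_t)+\sum_t(\underline h_t-r_t)+\sum_t(r_t-h_t).
\]
The first term is $\Ot(b^2K)$. The second is at most $\sum_tw_1(t)\lesssim\Lambda$, by Lemma~\ref{lem:width}. Rule (b) is checked after every core block, so window $\mu$ contributes at most $\sqrt{Ln_\mu}+b$ to the third term. There are at most $2b$ windows, so that term is at most $\sqrt{2bLn'}+2b^2\lesssim\Lambda$. The fourth is at most $\sqrt{Ln'}$ with high probability. Hence $F\lesssim\Lambda$.

Without edits, each replay would have the same mean rewards on the core as the first pass. Every episode of the phase has the same number of passes, which is at most $2\rho+2$. The margins add $\Ot(b^2K)$ to the shortfall, and the edits add $\Ot(\Lambda)$ by Lemma~\ref{lem:cost}. So the shortfall of the phase is $\Ot(\Lambda)$.

There are $\mathrm{O}(L)$ phases. By Lemma~\ref{lem:valid} and induction, with high probability all their intervals contain $m$, so $b\leq m$ in each. Summing over the phases bounds the shortfall of the whole run. By Lemma~\ref{lem:gain}, passing to its first $s$ rounds adds at most $m$.\qed

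\section{Known Upper Bound on the Window}\label{sec:master}

We now assume only that $m\leq M$. Cover $[1,M]$ by admissible intervals as follows. Take the largest uncovered integer $u$, and let $J$ be the largest power of two not exceeding $u/(200L)$, or $J=0$ if $u<200L$. Add the interval $[u-J,u]$ and repeat. This produces a family $\mathcal I$ of $\mathrm{O}(L^2)$ intervals, few enough that we can afford to try \base{} on each.

\master{} (Algorithm~\ref{alg:master}) does this in epochs of doubling length. It keeps the best sequence found so far, together with a lower bound $\hat G$ on its average reward. It abandons any run that falls too far below this bound. A parameter $B$ limits the time spent on long windows.\\

\noindent\textbf{Notation}: Let $M^2K\leq B\leq T$. For $I\in\mathcal I$ with smallest element $b_I$, put
\[
n_I=\min\Big\{T,\frac{B^2}{b_IK}\Big\}\geq1.
\]
If $m\in I$ and $n\leq n_I$, then $\sqrt{mKn}+m^2K\leq3B$. So we can fix $H=\Ot(B)$, independently of the instance, such that $H/3$ is at least $M$, at least $B\sqrt L$, and at least the bound of Theorem~\ref{thm:base} for all such runs.

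\begin{algorithm}[t]
\SetAlgoLined
\textbf{Input:} $K$, $M$, $T$ and $B$. The algorithm stops after $T$ rounds.\\
\textbf{Initialization:} $\hat G=0$, and the stored sequence is any single play.\\
\For{$n=1,2,4,\dots$}{
\For{each $I\in\mathcal I$ with $n\leq n_I$}{
Start a fresh run of \base{} with inputs $I$ and $n$. Let $X_s$ be the total reward observed in its first $s$ rounds.\\
Abandon the run as soon as $X_s<s\hat G-H$.\\
If the run is not abandoned and $X_n-H>n\hat G$, set $\hat G=(X_n-H)/n$ and store its $n$ plays in place of the stored sequence.
}
Repeat the stored sequence for a total of $n$ rounds.
}
\caption{\master}\label{alg:master}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $M^2K\leq B\leq T$. On every instance with window $m\leq M$, the regret of \master{} satisfies
\[
R_T=\Ot\Big(B+\frac{mKT}B\Big).
\]
\end{theorem}

The second term depends on the true window and not on $M$. For example, if $T\geq M^4K$, the choice $B=\sqrt{KT}$ gives regret $\Ot(m\sqrt{KT})$ for every $m\leq M$. Taking $B=\sqrt{MKT}+M^2K$ instead gives the following worst case bound, which is trivial if this $B$ exceeds $T$.

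\begin{corollary}\label{cor:minimax}
For all $K$, $M$ and $T$, there is an algorithm whose regret on every instance with window at most $M$ is $\Ot(\sqrt{MKT}+M^2K)$.
\end{corollary}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Let $I_*\in\mathcal I$ contain $m$, and put $n_*=n_{I_*}$. There are $\mathrm{O}(L)$ epochs and $\mathrm{O}(L^3)$ runs. With high probability, Theorem~\ref{thm:base} holds for all runs on $I_*$, and in every run each $X_s$ is within $\sqrt{Ls}\leq H/3$ of the corresponding sum of means. For $c_0$ large enough, this event fails with probability at most $1/T$, which adds at most $1$ to the regret. We work on this event.

Suppose that a run of length $n$ is stored. Replaying it after any history changes at most $m$ tallies, so it earns total mean reward at least $X_n-H/3-m\geq n\hat G$. It follows that $\hat G\leq G^*$ at all times. The length of the stored sequence divides the current $n$, so the repetition at the end of an epoch has shortfall at most $n(G^*-\hat G)$.

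Next consider any run that lasts $s$ rounds, whether or not its interval contains $m$. It was not abandoned after $s-1$ rounds. Its shortfall is therefore at most
\[
s(G^*-\hat G)+H+H/3+1\leq s(G^*-\hat G)+2H,
\]
where $\hat G$ is the value at its start.

A run on $I_*$ has $X_s\geq sG^*-2H/3$ for all $s$. It is never abandoned, and after it $\hat G\geq G^*-2H/n$. Before epoch $n\geq2$, such a run has been completed with length at least $\min\{n,n_*\}/2$. Since $\hat G$ never decreases, throughout epoch $n$ we have
\[
G^*-\hat G\leq\frac{4H}n+\frac{4H}{n_*}.
\]
This also holds for $n=1$. So each run or repetition of length $s\leq n$ has shortfall at most $6H+4Hs/n_*$. If the horizon cuts a repetition short, we complete it, which adds at most $m$ by Lemma~\ref{lem:gain}. The lengths then sum to at most $2T$. As $b_{I_*}\leq m$, we conclude that
\[
R_T\lesssim H+\frac{HT}{n_*}\lesssim B+\frac{mKT}B.
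\]
This proves the theorem.\qed

\subsection{Optimality of the Tradeoff}

\begin{theorem}\label{thm:lower}
Let $c=10^{-6}$ and $mK\leq B\leq\sqrt{c\,mKT}$. If an algorithm has regret at most $B$ on every instance with window $1$, then it has regret at least $c\,mKT/B$ on some instance with window $m$.
\end{theorem}

For larger $B$, the term $mKT/B$ in Theorem~\ref{thm:main} is $\mathrm{O}(B)$. Taking $m=M$ and $B=\sqrt{cMKT}$, and combining the result with Corollary~\ref{cor:minimax}, gives the minimax rate.

\begin{corollary}\label{cor:rate}
For $T\geq10^6M^3K$, the minimax regret over tallying bandits with an unknown window $m\leq M$ is $\tilde\Theta(\sqrt{MKT})$.
\end{corollary}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
There are $d=(K-1)\lceil m/2\rceil\in[mK/4,mK]$ pairs $(x,y)$ with $x\neq1$ and $m/2<y\leq m$. Put $\epsilon=d/(3200B)\leq1/3200$. All rewards are Bernoulli. In the reference instance, arm $1$ has mean $1/2+\epsilon$ and the other arms have mean $1/2$, whatever their tallies. This is an instance with window $1$.

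Let $N_{x,y}$ count the plays of $x$ with $m$-tally $y$. In the reference instance, the regret bound gives $\epsilon\sum_{(x,y)}\E_0N_{x,y}\leq B$. Hence one of the $d$ pairs satisfies
\[
\E_0N_{x,y}\leq\frac B{\epsilon d}=\frac{3200B^2}{d^2}\leq\frac T8.
\]
Form an instance with window $m$ by raising this one mean $h_x(y)$ to $1/2+5\epsilon$. The Kullback--Leibler divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2+5\epsilon)$ is $-\frac12\ln(1-100\epsilon^2)\leq100\epsilon^2$. By the chain rule, the divergence between the two laws of the history is at most $100\epsilon^2\E_0N_{x,y}\leq1/32$. Pinsker's inequality then gives $\E N_{x,y}\leq T/8+T/8$ in the new instance. So the algorithm earns at most $T(1/2+\epsilon)+\epsilon T$ there.

Compare this with repeating $y$ plays of $x$ followed by $m-y$ plays of arm $1$. After the first period, every play of $x$ has tally $y$, and there are at least $T/2-m$ such plays. This sequence earns at least $T(1/2+\epsilon)+\epsilon(2T-5m)$. The assumptions imply $T\geq10m$, so
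\[
R_T\geq\frac{\epsilon T}2\geq\frac{mKT}{25600B}.
\]
This proves the theorem.\qed

\section{Conclusion}\label{sec:conclusion}

We have shown that, up to logarithmic factors and beyond a polynomial horizon, a tallying bandit with an unknown window $m\leq M$ is no harder in the worst case than one whose window is known to be $M$. We also determined how much regret on long windows must be paid for a better guarantee on short ones. Both upper bounds rest on bucketing the tallies, which lets one set of replays serve all nearby windows, and on the fact that costly replays carry information about the window.

Several questions remain. We do not know the minimax rate for horizons between $MK$ and $M^3K$, where the additive term matters. To our knowledge this is open even for a known window. It would also be useful to reduce the logarithmic factors, and to extend the method to arms with different unknown windows.

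\end{document}
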